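# Slack nonlinear constraints can make the greedy primal-dual algorithm oscillate and overload links

Claude

*Autonomous unpublished manuscript*

**Abstract** Stolyar (Queueing Systems 54 (2006) 203–220) extended the greedy primal-dual (GPD) algorithm to convex constraints. He proved that, in the limit of a small averaging parameter β, the exponentially averaged rates approach the optimal set. We show that little more can be said when the utility is not strictly concave.

We construct a two-link network with linear utility, a periodic channel and delay constraints of M/M/1 form. For all small β, all initial states and all tie-breaking rules, the constraints eventually hold with slack. Yet the links are overloaded in turn, and their mean backlog is of order 1/β. If the same constraints are written in linear form, the backlog is O(1). A four-link version has a constant channel and starts from empty virtual queues.

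We also show that auxiliary commodities and constraints can force the fluid limit to solve any smooth differential equation that strictly obeys the linearized constraints. As a consequence, we find the exact worst-case distance from the optimal set of rates averaged over T/β slots.

**Keywords** Queueing networks · Greedy primal-dual algorithm · Nonlinear constraints · Virtual queues · Fluid limits

**AMS Subject Classifications:** 90B15 · 90C25 · 60K25 · 68M12

## 1 Introduction

This paper examines the limits of Stolyar's work [9], in which the GPD algorithm of [8] was extended from linear to convex constraints. The algorithm is designed for the problem

$$\max_{x\in V}H(x)\quad\text{subject to}\quad G_j(x)\le 0,\ \ j\in\mathcal J, \tag{1}$$

where $V$ is the rate region, $H$ is a concave utility and the $G_j$ are convex. It keeps an exponential average $X$ of the generated commodities, with parameter $\beta$. It also keeps one virtual queue per constraint, fed by the linearization of $G_j$ at $X$. The main result of [9] is that fluid limits of $X$ approach the optimal set $V^*$. An important feature of that result is that $H$ may be linear, so $V^*$ need not be a single point.

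Three stronger properties would be useful in applications:

1. The rates settle at one point of $V^*$.
2. Ordinary averages over $1/\beta$ slots are nearly optimal. (The result is interpreted informally in this way in Sections 1 and 6.5 of [9].)
3. In the delay-constrained network of Example 2 in [9], actual link backlogs stay bounded as $\beta\to0$.

We show that all three fail. The theorems of [9] are not affected. The failures are caused by virtual queues that vanish under fluid scaling but still determine the decisions. With nonlinear constraints these queues depend on $X$, and this creates a feedback loop that the fluid equations do not record.

The main contributions are as follows.

- We give a two-link network with a periodic channel in which, from every initial state and under every tie-breaking rule, the mean backlog is asymptotic to an explicit multiple of $1/\beta$ (Theorem 1). No larger order is possible while $X$ stays below capacity. Equivalent linear constraints give backlog $O(1)$. A constant-channel version, started with empty virtual queues, is an instance of Example 2 of [9] (Corollary 1).
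- A fluid limit with zero queues must satisfy $\frac{d}{dt}G_j(x)\le -G_j(x)$. We prove a converse. Any smooth flow that satisfies this inequality strictly on a compact set is exactly the fluid limit, under every tie-breaking rule, of a system with zero utility, cyclic modes, auxiliary commodities and four auxiliary constraints (Theorem 2).
- In the fluid limit, averages over $T/\beta$ slots are asymptotically within $\operatorname{diam}(V^*)/T$ of $V^*$, and likewise for any subset of the commodities. In the latter form the bound is sharp for every $T$, including its constant (Theorem 3).

The closest earlier result we know is that of Bolte, Combettes and Pauwels [3]. They show that Frank–Wolfe iterates may fail to converge without adversarial tie-breaking, using specially interpolated objectives and chosen starting points. Our first example has standard data, oscillates from every initial state, and has a quantified queueing cost. Gradient saddle-point dynamics can also oscillate when strict concavity is absent [4], but they then fail to approach the saddle set, whereas our oscillations take place inside it. For linear constraints, Wei and Neely [10] bound the convergence time of the time averages of a GPD-type algorithm.

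Our constructions borrow three ideas. Round-robin assignment of alternately long and short packets is known to unbalance two links [1]. Comparing a signal with a sweeping threshold is the classical technique of dithering [11]. Theorem 2 is in the spirit of the embeddings of arbitrary dynamics into competition models [7] and replicator dynamics [2].

Sections 2 and 3 give the notation and the model. The results are stated in Section 4 and proved in Sections 5–7. Section 5 is independent of Sections 6 and 7.

## 2 Basic notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, $\rho(x,V)$ for the distance from a point to a set, and $\xi^+=\max\{\xi,0\}$. Constants in $O(\cdot)$ may depend on the system. They do not depend on $\beta$, on time, or on tie-breaking.

## 3 The model and the GPD algorithm

We use the model of Section 6 of [9]. Time is slotted, and the *mode* $m(t)$ is an irreducible finite Markov chain. In mode $m$, a control $k$ is chosen from a finite set $K(m)$ and generates a vector $b(k)$ of commodity amounts. The rate region is

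$$V=\sum_m\pi_m\operatorname{conv}\{b(k):k\in K(m)\},$$

where $\pi$ is the stationary distribution of the mode. The functions $H$ and $G_j$ are continuously differentiable on an open convex set containing all $b(k)$ and $X(0)$. Problem (1) is *non-degenerate* if some point of $V$ satisfies all constraints strictly.

Denote the linearization of $G_j$ by

$$\ell_j(x,v)=G_j(x)+\nabla G_j(x)\cdot(v-x).$$

By convexity, $\ell_j(x,v)\le G_j(v)$. With $b(t)=b(k(t))$, the GPD algorithm is

$$k(t)\in\arg\max_{k\in K(m(t))}\Big[\nabla H(X(t))-\beta\sum_jQ_j(t)\nabla G_j(X(t))\Big]\cdot b(k), \tag{2}$$

$$X(t+1)=(1-\beta)X(t)+\beta b(t), \tag{3}$$

$$Q_j(t+1)=\big[Q_j(t)+\ell_j(X(t),b(t))\big]^+. \tag{4}$$

A *path* is any sequence satisfying (2)–(4), with ties resolved arbitrarily.

In all our examples, $H$ is linear and takes the same value on all controls available in a given slot. Rule (2) then minimizes the *price* $\sum_jQ_j\nabla G_j(X)\cdot b(k)$. We will also use the following consequence of (3):

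$$\sum_{u=s}^{t-1}b(u)=\sum_{u=s}^{t-1}X(u)+\frac{X(t)-X(s)}{\beta}. \tag{5}$$

We recall two results of [9]. If the scaled initial states converge, every weak limit of $(X(\lfloor t/\beta\rfloor),\beta Q(\lfloor t/\beta\rfloor))$ as $\beta\to0$ is concentrated on *GPD-trajectories* (Theorem 3 of [9]). These are absolutely continuous pairs $(x,q)$, with $q\ge0$, such that almost everywhere

$$x'=v-x,\qquad v\in\arg\max_{u\in V}\Big[\nabla H(x)-\sum_jq_j\nabla G_j(x)\Big]\cdot u,$$

and $q_j'$ equals $\ell_j(x,v)$ when $q_j>0$ and $\ell_j(x,v)^+$ when $q_j=0$. If (1) is non-degenerate, then on every GPD-trajectory (Theorem 1(i) of [9])

$$\rho(x(t),V^*)\to0\quad\text{and}\quad q(t)\text{ converges},\qquad t\to\infty. \tag{6}$$

## 4 Main results

### 4.1 A two-link network

Fix an integer $n\ge2$, and let

$$c=12n^2,\qquad L=2c+2,\qquad S=2c-4n-2,\qquad \mu=(L+S)/4=c-n.$$

An access point serves two users, and each user has its own wireline link of capacity $c$. The channel alternates between two states. In each slot one user, chosen by the access point, sends a burst of size $s(t)$. This size is $L$ for even $t$ and $S$ for odd $t$.

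The utility is the total throughput $H(x)=x_1+x_2$. The constraints are the delay bounds

$$G_i(x)=C(x_i)-3\le0,\quad i=1,2,\qquad C(z)=\frac1{c-z}. \tag{7}$$

Following Section 7.2.1 of [9], we continue $C$ along its tangent near the pole, namely for $z\ge c-1/4$. Then $C$ is convex on the whole line, and $C'$ is Lipschitz with values in $(0,16]$.

The constraints (7) are equivalent to the linear constraints

$$x_i-(c-1/3)\le0,\quad i=1,2. \tag{8}$$

The rate region is $\{x\ge0:x_1+x_2=2\mu\}$. The point $(\mu,\mu)$ is optimal and satisfies the constraints strictly.

The *actual backlog* of link $i$, which the algorithm does not observe, evolves as

$$R_i(t+1)=[R_i(t)+b_i(t)-c]^+.$$

A *frame* is a pair of slots $(t,t+1)$ with $t$ even. A *phase* is a maximal sequence of frames in which one link, called *heavy*, receives all the long bursts and the other link receives all the short ones. The load on the heavy link is $L/2=c+1$, which exceeds its capacity.

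**Theorem 1.** *For each $n\ge2$ there is $\beta_0>0$ such that the following holds for all $\beta<\beta_0$ and every path, from any initial state. The constants in $O(\cdot)$ depend only on $n$.*

*(i) With constraints (7), the path eventually consists of phases of length $\beta^{-1}\ln n+O(\beta^{-1/2})$. During each phase, $X_i$ for the heavy link moves from $c-2n+1+O(\sqrt\beta)$ to $c-1+O(\sqrt\beta)$.*

*(ii) With constraints (7), for all large $t$ we have $\|Q(t)\|=O(1)$ and $G_i(X(t))\le-2+O(\sqrt\beta)$, $i=1,2$.*

*(iii) With constraints (7), the upper and lower limits of $t^{-1}\sum_{u<t}(R_1(u)+R_2(u))$ both equal*

$$\frac{(n+1)\ln n}{(2n+1)\,\beta}+O(\beta^{-1/2}).$$

*(iv) With constraints (8), $\limsup_{t\to\infty}(R_1(t)+R_2(t))=O(1)$.*

For example, $n=3$ gives capacity 108, bursts of sizes 218 and 202, and phases longer than $1/\beta$. More generally, let $T<\ln n$ and consider windows of $2\lfloor T/(2\beta)\rfloor$ slots. By (i), a fraction at least $1-T/\ln n-O(\sqrt\beta)$ of them have an average load above capacity on one of the links. For any given $T$, this fraction is close to one if $n$ is large and $\beta$ is small.

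*Remark.* The order $1/\beta$ is the worst possible. On any path with $0\le X_i(t)\le c$ for all $t$, identity (5) gives $R_i(t)\le R_i(0)+c/\beta$.

A periodic channel is allowed in the general model of [9], but Example 2 there assumes an aperiodic one. To meet that assumption, we let the algorithm generate the alternation itself. Add flows 3 and 4 on separate links, each with cost function $\lambda z$ and cost bound $2\lambda/3$. Let the channel be constant, with four controls

$$Le_i+e_3,\qquad Se_i+e_4,\qquad i=1,2,$$

where the $e_i$ are unit vectors. Take $H(x)=x_1+x_2+x_3+(L-S+1)x_4$. The point $(\mu,\mu,1/2,1/2)$ shows that this problem is non-degenerate.

**Corollary 1.** *For a sufficiently large constant $\lambda$, the conclusions of Theorem 1 hold for links 1 and 2 of this network, on every path with $Q(0)=0$ and $X(0)\in[0,L]^4$. In particular, they hold from the zero state.*

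Both versions rely on an alternation that is never interrupted. We make no claim about channels that interrupt it at random.

### 4.2 Motion within the optimal set

A GPD-trajectory with $q\equiv0$ satisfies $G_j(x)+\nabla G_j(x)\cdot x'\le0$. The next theorem shows that, apart from the case of equality, this is the only general restriction on a smooth limiting flow.

**Theorem 2.** *Let $G_1,\dots,G_J$, $J\ge0$, be continuously differentiable convex functions on $\mathbb R^d$ that are all negative at some common point. Let $F$ be a $C^\infty$ vector field on $\mathbb R^d$, and let $\Omega$ be a compact set on which*

$$G_j(x)+\nabla G_j(x)\cdot F(x)<0,\qquad j=1,\dots,J. \tag{9}$$

*For every sufficiently large $A$ there is a system with $2d+4$ commodities, deterministic cyclic modes and $H\equiv0$, which has the following properties.*

*(i) Its constraints are $G_1,\dots,G_J$, applied to the first $d$ commodities, together with three linear constraints and one smooth convex constraint. The last one holds strictly on all of $V$. The problem is non-degenerate, and the projection of $V^*$ onto the first $d$ coordinates is $\{x\in[-A,A]^d:G_j(x)\le0\ \forall j\}$.*

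*(ii) Let $x(\cdot)$ solve $x'=F(x)$ and stay in $\Omega$ on $[0,T]$. Start the system at the beginning of its cycle, with $X(0)=(x(0),0)$ and $Q(0)=0$. Then, under arbitrary tie-breaking, the first $d$ coordinates of $X(\lfloor t/\beta\rfloor)$ converge to $x(t)$ uniformly on $[0,T]$ as $\beta\to0$. The virtual queues are $O(1)$ during this time.*

Taking $J=0$, we see that periodic and chaotic motions occur as exact fluid limits.

Nonlinearity is essential here. If $H$ and all constraints are linear, then (2) and (4) do not involve $X$. The same control sequence is then valid for every $X(0)$, and the resulting fluid limits approach each other at rate $e^{-t}$.

### 4.3 Averages over time windows

For a GPD-trajectory, define

$$\bar v_T(t)=\frac1T\int_t^{t+T}v(u)\,du=\frac1T\int_t^{t+T}x(u)\,du+\frac{x(t+T)-x(t)}T. \tag{10}$$

By (5), this is the fluid limit of the ordinary average of $b$ over $T/\beta$ slots.

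**Theorem 3.** *Let $T>0$.*

*(i) Suppose (1) is non-degenerate, and let $\Pi$ be the projection onto any subset of the coordinates. Every GPD-trajectory satisfies*

$$\limsup_{t\to\infty}\rho(\Pi\bar v_T(t),\Pi V^*)\le\operatorname{diam}(\Pi V^*)/T.$$

*For each linear constraint, $\limsup_{t\to\infty}G_j(\bar v_T(t))\le0$.*

*(ii) For every $\varepsilon>0$ there are a non-degenerate system, a projection $\Pi$ onto two coordinates, and an initial state, such that $\Pi V^*$ is the unit disc and every fluid limit satisfies*

$$\limsup_{t\to\infty}\rho(\Pi\bar v_T(t),\Pi V^*)\ge(2-\varepsilon)/T.$$

Thus the interpretation in terms of ordinary averages is correct when the optimum is unique, and it is correct for each linear constraint. In general it requires $T\to\infty$.

## 5 Proof of Theorem 1

In Section 5.1 we show that each virtual queue behaves like a real queue whose service rate depends on $X$ and may exceed the link capacity. In Section 5.2 we show that every path reaches a state with short virtual queues. From such a state the two links receive bursts in turn, and Section 5.3 determines when they exchange roles. The proof is completed in Section 5.4. Throughout, $\beta$ is sufficiently small.

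### 5.1 Basic properties of paths

**Lemma 1.** *There is a constant $K$ such that, with either (7) or (8), every path satisfies $\|Q(t)\|\le K$ for all large $t$. If $Q(0)=0$ and $X(0)\in[0,L]^2$, this holds for all $t$, whichever burst size comes first. Moreover, for all large $t$,*

$$X_1+X_2=2\mu+O(\beta),\qquad X_i\le c-1/3+O(\beta). \tag{11}$$

**Proof:** By (3), $X(t)$ eventually stays in $[-1,L+1]^2$. It does so from time 0 if $X(0)\in[0,L]^2$. On this box the increments of $Q$ are bounded.

The chosen control minimizes $Q\cdot\ell(X,b)$, so its value is at most the value at $b=(s(t)/2,s(t)/2)$. Over two consecutive slots, these comparison points average to $(\mu,\mu)$, and $\ell_i(X,(\mu,\mu))\le G_i(\mu,\mu)\le-1$. In one slot, $X$ changes by $O(\beta)$ and $Q$ by $O(1)$. Hence, for some constant $K_1$,

$$\|Q(t+2)\|^2\le\|Q(t)\|^2-4\|Q(t)\|+K_1(1+\beta\|Q(t)\|).$$

For $\beta\le1/K_1$, this gives both statements about $Q$.

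Since $\nabla G_i$ is Lipschitz,

$$G_i(X(t+1))\le(1-\beta)G_i(X(t))+\beta\ell_i(X(t),b(t))+O(\beta^2).$$

Also, $\ell_i(X(t),b(t))\le Q_i(t+1)-Q_i(t)$. Therefore $Y=G_i(X)-\beta Q_i$ satisfies $Y(t+1)\le(1-\beta)Y(t)+O(\beta^2)$. It follows that eventually $G_i(X)\le O(\beta)$, which is the second part of (11).

The first part holds because $X_1+X_2$ is the exponential average of the alternating sequence $L,S,L,S,\dots$ □

From now until Section 5.4 we use constraints (7), and we consider only times at which the bounds of Lemma 1 hold. Let $g_i=c-X_i$. Then

$$g_1+g_2=2n+O(\beta),\qquad g_i\ge1/3-O(\beta).$$

Define the *virtual backlog* and the *virtual capacity* of link $i$ by

$$P_i=g_i^2Q_i,\qquad r_i=c+3g_i^2-2g_i=c-\tfrac13+3\big(g_i-\tfrac13\big)^2.$$

Then $\ell_i(X,b)=(b_i-r_i)/g_i^2$, so that

$$P_i(t+1)=(1+O(\beta))\,[P_i(t)+b_i(t)-r_i(t)]^+. \tag{12}$$

*Each burst goes to a link that minimizes $P_i/g_i^4$.*

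We record the identity

$$L-2r_i=-2(3g_i+1)(g_i-1). \tag{13}$$

When $1/3\le g_i\le2n-1/3$, we have $c-1/3\le r_i\le2c-8n+1$. Consequently,

$$5\le S-r_i\le c-29/3,\qquad L-2r_i\le8/3. \tag{14}$$

On a path, (14) holds up to $O(\beta)$.

### 5.2 Reaching short virtual queues

By the *frozen system* we mean recursion (12) without the factor $1+O(\beta)$, with the same decision rule, and with constant $g_1,g_2\ge1/3$ such that $g_1+g_2=2n$.

**Lemma 2.** *Every path of the frozen system has an even time at which $P_1,P_2\le c-7$.*

**Proof:** Assume $g_1\le g_2$. Then $r_1\le r_2$ and $r_2\ge c+8$. By (14), a link that receives a burst is non-empty in the next slot. Hence, from time 1 on, at most one link is empty, and an empty link always receives the burst.

We first show that link 2 empties. Let $\kappa=1$ if $g_1\ge1$, and $\kappa=2$ otherwise. In both cases $L\le(\kappa+1)r_1$. From time 1 on, the integer $\lceil P_1/r_1\rceil$ rises by at most $\kappa$ when link 1 receives a burst, and falls by one when link 2 does. The long-run load on link 2 is therefore at most $L\kappa/(\kappa+1)$.

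This load is less than $r_2$. For $\kappa=1$, the bound is $c+1$. For $\kappa=2$, we have $g_2>2n-1$, and so

$$r_2>24n^2-16n+5>16n^2+4/3=2L/3.$$

Thus $P_2(t+1)=0$ for some $t\ge1$. In slot $t$ the burst went to link 1, so

$$P_2(t)\le r_2,\qquad P_1(t)\le(g_1/g_2)^4r_2\le r_1. \tag{15}$$

The last inequality holds because $(c+3g^2-2g)/g^4$ decreases in $g$.

*Case $g_1\le1$.* By (15), $P_1(t)\le24n^2/(2n-1)^4<2$. If $t$ is odd, then $P_1(t+1)\le2+S-r_1$, and time $t+1$ has the required property. If $t$ is even, then $P_2(t+2)=S-r_2$ and $P_1(t+2)\le2+8/3$, so time $t+2$ has it.

*Case $g_1>1$.* Now $L<2r_i$ for both links. Consider a slot $u$ in which $P_1\le r_1$ and $P_2\le r_2$. Let link $i$ receive the burst, and let $o$ be the other link. Link $o$ empties and receives the next burst, so

$$P_o(u+2)=s(u+1)-r_o,\qquad P_i(u+2)=[P_i(u)+s(u)-2r_i]^+. \tag{16}$$

The bounds $P_1\le r_1$ and $P_2\le r_2$ then hold again at $u+2$. By (15), formula (16) applies to all $u=t,t+2,\dots$

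We claim that the receiver in these slots is eventually constant. It is link 1 in slot $t$. If it first becomes link 2 in slot $u$, then

$$P_2(u+2)=[L+S-3r_2]^+<s(u+1)-r_2\le P_1(u+2).$$

Since $g_2\ge g_1$, link 2 receives again. By (16), the strict inequality $P_2<P_1$ persists in all later slots of this parity, which proves the claim.

By (16), the backlog of the constant receiver in these slots falls to zero. After that, every burst goes to an empty link. At even times one link is then empty and the other, say $o$, has backlog $S-r_o$. The lemma follows from (14). □

Call an even time *regular* if $P_1,P_2\le c-1$ at that time.

**Lemma 3.** *For all sufficiently small $\beta$, every path has arbitrarily large regular times.*

**Proof:** Suppose not. Then there are parameters $\beta_k\to0$, corresponding paths, and even times $t_k$ from which on the bounds of Lemma 1 hold and no time is regular.

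Pass to a diagonal subsequence along which $g(t_k)$ converges and, for each $t\ge0$, both $P(t_k+t)$ and the decision in slot $t_k+t$ converge. The decision rule consists of non-strict inequalities, so the limit is a path of the frozen system. It has $\max_iP_i\ge c-1$ at all even times, which contradicts Lemma 2. □

### 5.3 Phases

Let $t$ be regular. Let link $i$ receive the long burst in slot $t$, and let $o$ be the other link. Since $P_o(t)<r_o$, link $o$ empties and receives the short burst. With $r_i$ and $r_o$ evaluated at time $t$, (12) gives

$$P_o(t+2)=S-r_o+O(\beta),\qquad P_i(t+2)=[P_i(t)+L-2r_i+O(\beta)]^+. \tag{17}$$

By (14), $4\le P_o(t+2)\le c-9$.

If $g_i\ge3/2$, then (13) and (17) imply

$$P_i(t+2)\le[P_i(t)-5]^+. \tag{18}$$

If $g_i<3/2$, then $g_o\ge5/2-O(\beta)$, and the decision rule gives $P_i(t)\le(g_i/g_o)^4c\le c/7$. In that case $P_i(t+2)\le c/7+3$.

In both cases $t+2$ is regular. So all later even times are regular, and the rest of the path splits into phases.

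Within a phase with heavy link $i$, (3) gives

$$g_i(t+2)+1=(1-\beta)^2(g_i(t)+1)+O(\beta^2).$$

Thus $g_i$ decreases by an amount of order $\beta$ in every frame. After $\tau$ slots of the phase,

$$g_i(t+\tau)+1=(1-\beta)^\tau(g_i(t)+1)+O(\beta). \tag{19}$$

**Lemma 4.** *Every phase is finite. If a phase follows another phase and starts with $g_i\ge g_o$, where $i$ is its heavy link, then it ends with $g_i=1+O(\sqrt\beta)$.*

**Proof:** In a frame with $g_i\le1-\sqrt\beta$, (13) and (17) give $P_i(t+2)\ge P_i(t)+2\sqrt\beta$. Since $P_i\le c$ at even times, a phase contains only $O(\beta^{-1/2})$ such frames. Hence every phase is finite, and a phase that starts with $g_i\ge1$ ends with $g_i\ge1-O(\sqrt\beta)$.

Now let a phase start at time $t$ as in the statement. Applying (17) to the preceding frame gives $P_i(t)=S-r_i+O(\beta)$. We have $g_i\ge2-O(\beta)$, so $r_i\ge r_o$ and $L-2r_i\le-14+O(\beta)$. Therefore

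$$P_i(t+2)\le[S-r_o-14]^++O(\beta).$$

During the next $\lceil c/5\rceil+1$ frames, $g$ changes by only $O(\beta)$. As long as the phase continues, (14), (17) and (18) give $P_i\le P_o-4$ at the start of each of these frames. Also $g_i/g_o\ge1-O(\beta)$. Link $i$ thus has the strictly lower price, and the phase does continue. By (18), $P_i$ reaches zero at an even time within these frames.

If $P_i=0$ at an even time, link $i$ receives the long burst. If in addition $g_i\ge1+\sqrt\beta$, then $P_i=0$ at the next even time, by (13) and (17). So the phase cannot end before $g_i<1+\sqrt\beta$. □

### 5.4 Completion of the proof

Suppose a phase starts with $g_i<g_o$, where $i$ is its heavy link. In each frame, the difference $\delta=g_o-g_i$ is replaced by

$$(1-\beta)^2\delta+\beta\big((1-\beta)L-S\big),$$

so it stays positive. The next phase then satisfies the hypothesis of Lemma 4. Hence some phase satisfies that hypothesis.

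Such a phase ends with $g_i=1+O(\sqrt\beta)$ and $g_o=2n-1+O(\sqrt\beta)$, so the next phase satisfies the hypothesis too. By induction, in all later phases the heavy link starts with $g_i=2n-1+O(\sqrt\beta)$ and ends with $g_i=1+O(\sqrt\beta)$. By (19), the length $\tau$ of each such phase satisfies $(1-\beta)^\tau=1/n+O(\sqrt\beta)$. This proves (i).

Both $g_1$ and $g_2$ now stay above $1-O(\sqrt\beta)$. Together with Lemma 1, this proves (ii).

The actual backlog of the heavy link grows by 2 per frame. That of the other link falls by $4n+2$ per frame until it is $O(1)$. Any initial backlog is therefore cleared after finitely many phases.

From then on, a phase of length $\tau$ builds a backlog of $\tau+O(1)$. This backlog drains within the next phase, in $\tau/(2n+1)+O(1)$ slots. The area contributed per phase is

$$\frac{\tau^2}{2}\Big(1+\frac1{2n+1}\Big)+O(\tau)=\frac{n+1}{2n+1}\,\tau^2+O(\tau).$$

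Substituting $\tau=\beta^{-1}\ln n+O(\beta^{-1/2})$ proves (iii).

With constraints (8), we have $Q_i(t+1)=[Q_i(t)+b_i(t)-c+1/3]^+$. So $[R_i-Q_i]^+$ falls by at least $1/3$ per slot until it reaches zero, and then stays there. Statement (iv) follows from Lemma 1. □

**Proof of Corollary 1:** All four controls have utility $L+1$. Choose $\lambda$ with $\lambda^2/3>16K(L-S)$, where $K$ is the constant of Lemma 1.

Suppose long and short bursts have alternated up to time $t\ge1$. Links 1 and 2 have then followed a path of the two-link network, so $Q_1(t),Q_2(t)\le K$. Of the two new virtual queues, the one fed in slot $t-1$ equals $\lambda/3$, and the other equals zero.

Repeating the last burst size therefore adds $\lambda^2/3$ to the price. It can save at most $16K(L-S)$ on links 1 and 2. So the size alternates again. By induction it alternates forever, and Theorem 1 applies. □

## 6 Proof of Theorem 2

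The construction works as follows. One virtual queue performs an irrational rotation. The nonlinear constraint makes the algorithm compare this queue with a prescribed function of $X$. Two more queues carry the outcome of the comparison to the next slot, where it determines the amount of a main commodity.

### 6.1 Construction

Let $f(x)=x+F(x)$. Choose $\gamma>0$ and a compact neighborhood $\Omega'$ of $\Omega$ on which the left side of (9) is at most $-\gamma$. Let $A$ be so large that $(-A,A)^d$ contains $\Omega'$, $f(\Omega')$ and a point at which all $G_j$ are negative. Put

$$p_i(x)=\tfrac12\big(1+f_i(x)/A\big),\qquad \nu=3d+2,\qquad \theta=1/\sqrt2.$$

Then $0<p_i<1$ on $\Omega'$.

The commodities are $x\in\mathbb R^d$, $z\in\mathbb R^d$, and four scalars $y,u_0,u_1,w$. The mode runs through a cycle of $\nu$ slots. The cycle consists of slots *arm $i$*, *read $i$*, *write $i$* for $i=1,\dots,d$ in turn, followed by *set* and *turn*.

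The amount of $w$ is $\alpha$ in arm slots and $-3\alpha$ in all other slots. The remaining non-zero amounts are listed in the table. The constants $\alpha$ and $h$ are chosen below.

| Slot | Controls | Amounts |
|---|---|---|
| arm $i$ | one | none |
| read $i$ | $\sigma\in\{0,1\}$ | $z_i=-\sigma$, $\ y=\sigma$, $\ u_\sigma=h$ |
| write $i$ | $\sigma\in\{0,1\}$ | $x_i=(2\sigma-1)A\nu$, $\ z_i=\sigma$, $\ y=-\sigma$, $\ u_\sigma=-2h$, $\ u_{1-\sigma}=-h$ |
| set | one | $u_0=1$ |
| turn | $\sigma\in\{0,1\}$ | $y=\theta-\sigma$, $\ u_0=-3+(2-\theta)\sigma$, $\ u_1=-1$ |

Fix a bounded open convex set $\mathcal O\subset\mathbb R^{2d}$ that contains $\Omega'\times\{0\}$ and the $(x,z)$-parts of all controls. On $\mathcal O$, define

$$\varphi_i(x)=\frac{1+p_i(x)}{\alpha-\|x\|^2},\qquad \Psi(x,z)=\|x\|^2+\|z\|^2+z\cdot\varphi(x).$$

As $\alpha\to\infty$, the function $z\cdot\varphi(x)$ and its first two derivatives tend to zero uniformly on $\mathcal O$. Fix $\alpha$ so large that, on $\mathcal O$, we have $\alpha>\|x\|^2+1$, $\Psi\le\alpha$, and $\Psi$ is convex.

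The four new constraints are

$$y\le0,\qquad u_0\le0,\qquad u_1\le0,\qquad w+\Psi(x,z)\le0.$$

We denote their virtual queues by $D$, $U_0$, $U_1$ and $W$, respectively.

We now verify (i). Under any controls, the total amounts of $u_0$ and $u_1$ in a cycle are negative, and the mean amount of $w$ is less than $-\alpha$. So the last three constraints hold strictly on $V$.

The projection of $V$ onto $x$ is $[-A,A]^d$, and only the write slots affect $x$. Whatever is done in those slots, the choices $\sigma=0$ in read slots and $\sigma=1$ in turn slots make the mean amount of $y$ negative. This proves (i).

### 6.2 Decisions within a cycle

In the rest of this section, $X$ and $Z$ denote the exponential averages of $x$ and $z$. Call a path *faithful up to time $t$* if $X$ has stayed in $\Omega'$ up to time $t$, and each write slot before $t$ used the same $\sigma$ as the preceding read slot.

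**Lemma 5.** *For every $\eta>0$ there are an integer $M$ and a number $\beta_1>0$, both independent of $h$, with the following property. Let $\beta<\beta_1$, and consider $M$ consecutive cycles starting at time $t$. If the path is faithful up to their end, then the mean amount of $x$ per slot in these cycles is within $\eta$ of $f(X(t))$.*

**Proof:** On a faithful path, the partial sums of the amounts of $z_i$ lie in $\{0,-1\}$. Summation by parts gives $Z=O(\beta)$.

From the table, $U_0=U_1=0$ at the start of every slot, with two exceptions. In a write slot, $U_\sigma=h$ for the value $\sigma$ just read. In a turn slot, $U_0=1$.

The increment of $W$ is at most $\alpha+\Psi(0,0)=\alpha$ in an arm slot, and at most $-2\alpha$ in any other slot. So $W=0$ at the start of every slot other than a read slot. At the start of a read slot, (4) gives

$$W=\alpha+\Psi(X,Z)-\nabla\Psi(X,Z)\cdot(X,Z)+O(\beta)=\alpha-\|X\|^2+O(\beta).$$

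A read slot and the following write slot together leave $D$ unchanged. In a turn slot, the price of $\sigma=1$ minus the price of $\sigma=0$ is $2-\theta-D$. So $D$ increases by $\theta$ if $D<2-\theta$, and by $\theta-1$ if $D>2-\theta$. In a tie, either change may occur.

Number the cycles from 0. It follows that, at the start of cycle $k\ge2$,

$$D\in[1,2],\qquad D\equiv k\theta\pmod 1. \tag{20}$$

Also, $D\le3$ at all times.

In slot read $i$, the price of $\sigma=1$ minus the price of $\sigma=0$ is

$$D-W\big(2Z_i+\varphi_i(X)\big)=D-1-p_i(X)+O(\beta). \tag{21}$$

The original constraints do not contribute to (21), because neither control generates any $x$.

Since $\theta$ is irrational, the fraction of $M$ consecutive multiples of $\theta$ that fall, modulo one, in a given interval tends to the length of that interval as $M\to\infty$. The convergence is uniform in the interval and in the starting index (Weyl's theorem; see [5]).

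Over $M$ cycles, $X$ changes by $O(M\beta)$. By (20) and (21), the fraction of these cycles in which $\sigma=1$ is chosen in slot read $i$ is therefore

$$p_i(X(t))+\epsilon_M+O(M\beta),$$

where $\epsilon_M\to0$ uniformly as $M\to\infty$. The write slots repeat these choices, and $A(2p_i-1)=f_i$. It remains to choose $M$ large, and then $\beta_1$ small. □

### 6.3 Completion of the proof

Let $K_2\ge1$ bound all $\|\nabla G_j(x)\|$ and $|\ell_j(x,b(k))|$, for $1\le j\le J$ and $x\in\Omega'$. Apply Lemma 5 with $\eta=\gamma/(2K_2)$, and call the resulting block length $M_0$.

On $\Omega'$ we have $\ell_j(x,f(x))\le-\gamma$. Hence, for small $\beta$, the increments $\ell_j$ have a negative sum over every block of $M_0$ cycles of a faithful path.

By Lindley's formula [6], $Q_j(t)$ is the largest sum of increments over an interval ending at $t$. Any such interval consists of complete blocks and at most two incomplete ones. So, on a path that is faithful up to time $t$,

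$$Q_j(t)\le K_3:=2M_0\nu K_2.$$

The constant $K_3$ does not depend on $h$. Fix $h$ with

$$h^2>3+2A\nu JK_2K_3.$$

In a write slot, repeating the value just read is cheaper by $h^2$ in the part of the price due to $U_0$ and $U_1$. The queue $W$ is zero. The queues $D,Q_1,\dots,Q_J$ change the price difference by at most $3+2A\nu JK_2K_3$. So the value is repeated. By induction, the path is faithful and all virtual queues are $O(1)$ until $X$ leaves $\Omega'$.

Now take any $\eta>0$, with the corresponding $M$ from Lemma 5. Until $X$ leaves $\Omega'$, successive blocks satisfy

$$X(t+M\nu)=X(t)+\beta M\nu\,\big(F(X(t))+e(t)\big),\qquad\|e(t)\|\le\eta+O(M\beta).$$

This is a perturbed Euler scheme for $x'=F(x)$, and $F$ is Lipschitz on bounded sets. By Gronwall's inequality,

$$\|X(\lfloor t/\beta\rfloor)-x(t)\|\le K_T(\eta+M\beta)$$

up to time $T$ or the exit from $\Omega'$, whichever comes first. Here $K_T$ does not depend on $\eta$, $M$ or $\beta$.

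For small $\eta$ and then small $\beta$, this bound rules out an exit before $T$. Letting $\beta\to0$ and then $\eta\to0$ proves (ii). □

## 7 Proof of Theorem 3

Statement (i) is a direct consequence of (6). Since $V^*$ is convex, the first term on the right of (10) approaches $V^*$. The projection of the second term has norm at most $(\operatorname{diam}(\Pi V^*)+o(1))/T$.

For a linear constraint, $\ell_j(x,v)=G_j(v)$. Hence

$$T\,G_j(\bar v_T(t))\le q_j(t+T)-q_j(t)\to0.$$

To prove (ii), apply Theorem 2 with $d=2$, $G_1(x)=\|x\|^2-1$ and $A\ge1$. Then $\Pi V^*$ is the unit disc. Let $\Omega$ be the circle of radius $a<1$ about the origin, and let

$$F(x)=\big(k(1-x_1/a)+\delta\big)(-x_2,x_1),\qquad k,\delta>0.$$

Condition (9) holds, because $\nabla G_1\cdot F=0$ and $G_1<0$ on $\Omega$.

Start from $(-a,0)$. By Theorem 2, the projection of every fluid limit is the periodic motion $a(\cos\phi,\sin\phi)$, where

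$$\phi'=k(1-\cos\phi)+\delta,\qquad\phi(0)=-\pi.$$

For $\delta=0$, the solution never reaches 0. Given $k$, we can therefore choose $\delta>0$ so small that $\phi(T)<0$. Then

$$\int_0^T(1-\cos\phi)\,dt\le\frac\pi k,\qquad 1-\cos\phi(T)\le\frac{\pi}{kT}.$$

The second bound holds because the integrand decreases on $[0,T]$.

By (10), the first coordinate of $\bar v_T(0)$ is at least

$$a\Big(1+\frac2T-\frac{\pi}{kT}-\frac{\pi}{kT^2}\Big).$$

For $a$ close to 1 and $k$ large, this exceeds $1+(2-\varepsilon)/T$. The same value recurs in every period, which proves (ii). □
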